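# Osculating Circles and Exact Classification Exponents for Fixed-Depth CNNs on Spheres

Claude

*Autonomous unpublished manuscript*

***Abstract*—Feng, Huang and Zhou analyzed a ReLU convolutional neural network (CNN) classifier on the sphere $\mathbb S^{d-1}$. For a polynomial regression function they fixed the depth, widened one layer to $O(N)$ neurons, and derived a learning rate from an approximation error $O(N^{-2})$. We determine how far this can be improved at fixed depth. Our networks have sufficiently many convolutional layers, $L$ wide layers, and $O(N)$ parameters of unrestricted size. The two-dimensional sphere is exceptional. There the sign of every polynomial $f$ can be reproduced outside $\{|f|<CN^{-3L}\}$, although a non-affine $f$ cannot be approximated beyond order $N^{-2L}$. On higher-dimensional spheres the order for the sign is $N^{-2L}$. Both orders are sharp if the zero set of $f$ is not locally contained in a hyperplane at some regular zero. For such regression functions, under a Tsybakov noise condition, we find the best worst-case rate of truncated hinge loss minimization up to logarithms, and show that no $p$-norm loss has a better exponent. For nondegenerate $C^r$ regression functions on $\mathbb S^2$ with $r>1$, the hinge algorithm is minimax optimal up to logarithms exactly when $r\le 3L$.**

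***Index Terms*—convolutional neural networks, classification on spheres, decision boundaries, lower bounds, saturation.**

## I. Introduction

In binary classification on the unit sphere $\mathbb S^{d-1}\subset\mathbb R^d$, $d\ge3$, one observes an independent sample $\mathbf z=\{(x^{(k)},y_k)\}_{k=1}^M$, $M\ge2$, from a distribution $\rho$ on $\mathbb S^{d-1}\times\{-1,1\}$. Let $\rho_X$ be its marginal and $f_\rho(x)=\mathbb E(y\mid x)$ its **regression function**. The misclassification error $\mathcal R$ is minimized by the **Bayes rule** $f_c=\operatorname{sgn}f_\rho$, where $\operatorname{sgn}0=1$. The **excess misclassification error** of a real function $F$ is

$$\Delta(F)=\mathcal R(\operatorname{sgn}F)-\mathcal R(f_c)=\int_{\{\operatorname{sgn}F\ne f_c\}}|f_\rho|\,d\rho_X .$$

Feng, Huang and Zhou [1] bound this error for CNNs by approximating a real-valued target. For spherical polynomials they keep the depth fixed and obtain the approximation order $N^{-2}$ [1, Corollary 1]. With the 2-norm loss and noise exponent $\theta$, this gives the rate $(\log M/M)^{4\theta/(10+5\theta)}$ [1, Theorem 4].

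A classifier, however, needs only the zero set of $f_\rho$. A ReLU network is piecewise affine in the ambient coordinates, so on $\mathbb S^2$ its decision boundary consists of circular arcs. A circle can match the curvature of a curve as well as its tangent. We show that every wide layer can use this extra order of contact, that the gain is unavailable in higher dimensions, and that it determines the learning exponent.

To define the networks, fix a filter length $2\le S\le d$ and let $\sigma(u)=\max\{u,0\}$. Starting from $h^{(0)}=x$, the $J$ **convolutional layers** are

$$h^{(j)}=\sigma\big(w^{(j)}*h^{(j-1)}-b^{(j)}\big)\in\mathbb R^{d+jS},$$

with filters supported in $\{0,\dots,S\}$. **Downsampling** keeps the $\mathcal D_2=\lfloor(d+JS)/d\rfloor$ entries of $h^{(J)}$ whose indices are multiples of $d$. It is followed by $L\ge1$ fully connected ReLU layers of width $(2N+3)\mathcal D_2$, one of width $\mathcal D_2$, and an affine output. Each connection matrix has rank at most $\mathcal D_2$, so there are $O(N)$ free parameters.

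Let $\mathcal H_N$ be the set of output functions. For $L=1$ the rank condition is automatic, and $\mathcal H_N$ is the hypothesis space [1, (7)] without the bound on the size of the parameters.

Throughout, $J$ and $L$ are fixed and $\mu$ is the normalized surface measure. Positive constants $c,C,J_0$ may depend on the fixed data of a statement, but not on $N$ or $M$.

## II. Main Results

### A. Approximation of decision boundaries

We measure how well the networks reproduce the sign of $f$ by

$$T_N(f)=\inf\big\{t>0:\ \text{some }F\in\mathcal H_N\text{ satisfies }Ff>0\text{ on }\{|f|\ge t\}\big\}.$$

A zero of $f$ is **regular** if the spherical gradient does not vanish there. We call $f$ **curved** if it has a regular zero no neighborhood of which, in $\{f=0\}$, lies in an affine hyperplane of $\mathbb R^d$. Put

$$\kappa=3\quad\text{if }d=3,\qquad \kappa=2\quad\text{if }d\ge4.$$

*Theorem 1:* Let $f$ be a spherical polynomial.

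(i) If $J\ge J_0$, then $T_N(f)\le CN^{-\kappa L}$ for all $N$.

(ii) If $f$ is curved, then $T_N(f)\ge cN^{-\kappa L}$ for every fixed $J$ and all $N$. More precisely, for $t=cN^{-\kappa L}$ there is a set $\mathcal B\subset\{t\le|f|\le2t\}$ with $\mu(\mathcal B)\asymp t$ such that

$$\mu\{x\in\mathcal B:\operatorname{sgn}F(x)\ne\operatorname{sgn}f(x)\}\ge c'\mu(\mathcal B),\qquad\forall F\in\mathcal H_N,$$

where $c'>0$ is independent of $N$.

Part (i) allows the zero set to have cusps, crossings and tangent branches. The next auxiliary result is a spherical form of a known barrier. It shows that the order $3L$ cannot come from approximating $f$.

*Proposition 1:* Let $f$ be a spherical polynomial that is not the restriction of an affine function, and let $J\ge J_0$. For $d\ge3$ and $1\le p\le\infty$,

$$\inf_{F\in\mathcal H_N}\|f-F\|_{L_p(\mu)}\asymp N^{-2L}.$$

### B. Learning rates for polynomial regression functions

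For $\theta>0$ and $0<c_\theta<1$ we use the **Tsybakov noise condition** [3] in the form

$$\rho_X\{|f_\rho|\le c_\theta u\}\le u^\theta,\qquad\forall u>0.\tag{1}$$

This is [1, (14)] together with $\rho_X\{f_\rho=0\}=0$. Let $\mathcal P(f)$ be the set of all $\rho$ with $f_\rho=f$ that satisfy (1).

Write $\Pi F=\max\{-1,\min\{F,1\}\}$. For the $p$-norm loss, $1\le p<\infty$, consider

$$\hat f_{\mathbf z,N}\in\arg\min_{F\in\mathcal H_N}\frac1M\sum_{k=1}^M\big(1-y_k\,\Pi F(x^{(k)})\big)_+^p.\tag{2}$$

Any measurable choice of minimizer is allowed. For the hinge loss, $p=1$, a minimizer always exists. If none exists in another case, any element of $\mathcal H_N$ may be returned. Define

$$\gamma(\beta)=\frac{\beta(1+\theta)}{\beta(2+\theta)+1},\qquad N_\beta=\Big\lceil(M/\log^2M)^{\frac1{\beta(2+\theta)+1}}\Big\rceil .$$

*Theorem 2:* Let $f$ be a spherical polynomial with $c_\theta<\|f\|_\infty\le1$. Let $J\ge J_0$ and $\beta=\kappa L$.

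(i) For the hinge loss and $N=N_\beta$,

$$\sup_{\rho\in\mathcal P(f)}\mathbb E\,\Delta(\hat f_{\mathbf z,N})\le C\big(\log^2M/M\big)^{\gamma(\beta)}.$$

(ii) If $f$ is curved, then for every $1\le p<\infty$ and every $N$, with or without $\Pi$ in (2),

$$\sup_{\rho\in\mathcal P(f)}\mathbb E\,\Delta(\hat f_{\mathbf z,N})\ge cM^{-\gamma(\beta)}.$$

The unfavorable marginal in (ii) depends on $N$ and $M$. For the hinge loss, the same limit appears for a single natural distribution, even if the width is chosen from the data.

*Theorem 3:* Let $\rho_X=\mu$, and let $f_\rho$ be a curved spherical polynomial with only regular zeros. Then (1) holds with $\theta=1$ for small $c_\theta$. Let $J\ge J_0$ and $p=1$. With probability tending to one as $M\to\infty$,

$$\Delta(\hat f_{\mathbf z,N})\ge c\,M^{-\frac{2\kappa L}{3\kappa L+1}}(\log M)^{-4}$$

simultaneously for all $N\le M/\log^7M$ and all minimizers in (2).

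This exponent matches Theorem 2(i).

### C. Smooth boundaries on the two-dimensional sphere

For $r>1$, let $\mathcal F_r$ consist of the functions in the Hölder space $C^r(\mathbb S^2)$ with

$$\|f\|_\infty\le1,\qquad\|f\|_{C^r}\le B,\qquad|f|+|\nabla f|\ge1/B.$$

We take $B$ so large that $\mathcal F_r$ contains a $C^r$-neighborhood of $x_3/2$. Let $\mathcal P_r=\bigcup_{f\in\mathcal F_r}\mathcal P(f)$.

*Theorem 4:* Let $d=3$, $r>1$, $c_\theta<1/2$, $J\ge J_0$ and $\beta=\min\{r,3L\}$. For the hinge loss,

$$cM^{-\gamma(\beta)}\le\inf_N\sup_{\rho\in\mathcal P_r}\mathbb E\,\Delta(\hat f_{\mathbf z,N})\le C\big(\log^2M/M\big)^{\gamma(\beta)}.$$

Every learning algorithm has worst-case expected excess error at least $cM^{-\gamma(r)}$ on $\mathcal P_r$. Hence (2), with the best width, is minimax optimal up to logarithms if and only if $r\le3L$.

### D. Discussion

Table I compares the results for the architecture of [1].

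**TABLE I. Curved polynomial targets, $L=1$ (logarithms omitted)**

| | Bound in [1], 2-norm loss | Exact, $d\ge4$, hinge loss | Exact, $d=3$, hinge loss |
|---|---|---|---|
| Order of $T_N(f)$ | $N^{-2}$ | $N^{-2}$ | $N^{-3}$ |
| Learning exponent | $\frac{4\theta}{10+5\theta}$ | $\frac{2+2\theta}{5+2\theta}$ | $\frac{3+3\theta}{7+3\theta}$ |
| Exponent at $\theta=1$ | $4/15$ | $4/7$ | $3/5$ |

On Euclidean domains, the barrier of two orders per layer for approximating nonlinear functions is due to Yarotsky [4], Safran and Shamir [5], and Petersen and Voigtlaender [6]. It rests on counting affine pieces, as in Telgarsky [7]. Mao and Xu [8] prove saturation on spheres for shallow networks with prescribed inner weights. Polygonal decision boundaries of deep networks are studied in [9].

The third-order accuracy of circular arc splines is classical in geometric design [10]. Theorem 1(i) requires in addition that about $N^L$ arcs be generated from $O(N)$ parameters, also near singular points. The cutoffs and shifted grids that we use for this adapt devices from [6] and [11].

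Classification rates for networks of growing depth, some of them minimax optimal, are given in [12]–[14]. Our lower bounds do not apply to growing depth. In the fixed-depth construction of [6], the number of layers for a $C^r$ boundary curve is $O(r\log r)$. Theorem 4 shows that the least number of wide layers for our networks on $\mathbb S^2$ is $\lceil r/3\rceil$.

Liu, Wang, Wu and Zhang [15] prove approximation saturation at constant depth. They point out that minimax arguments do not directly give statistical lower bounds specific to such networks. Theorems 2(ii) and 3 are bounds of that kind for classification. The minimax bound in Theorem 4 follows the standard hypercube method of [16]. To our knowledge, the order $3L$ for decision boundaries, its restriction to $\mathbb S^2$, and the matching learning exponents are new.

## III. Upper Bounds for Decision Boundaries

For $d\ge4$, Theorem 1(i) follows from the uniform approximation constructed in the Appendix. After one general lemma, this section treats $d=3$.

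### A. Subdivision by networks

A **block** is a ReLU network with one hidden layer of $O(N)$ neurons whose input and output dimensions are bounded independently of $N$. A **chain** is a composition of $L$ blocks. Boundedly many chains in parallel form a chain. A block can pass a variable on unchanged, since $y=\sigma(y)-\sigma(-y)$.

*Lemma 1:* Let $G_1,\dots,G_q$ be the outputs of a chain with input $(x,\sigma(\ell_1(x)),\dots,\sigma(\ell_m(x)))$, where the $\ell_j$ are affine. Then $\sum_ic_i\sigma(G_i)\in\mathcal H_N$ for $J\ge J_0$. Here $J_0$ depends only on $d$, $S$ and the size bounds of the chain.

*Proof:* By the convolutional factorization of [2] (see [1, Appendix A]), any $k$ linear forms can be placed at positions $d,2d,\dots,kd$ of $w^{(J)}*\dots*w^{(1)}*x$ when $J\ge\lceil kd/(S-1)\rceil$. Choose the first $J-1$ biases so that all pre-activations in those layers are positive on the sphere. The last bias is free, so downsampling can deliver all $\sigma(\ell_j(x))$ and all $\sigma(x_i+1)=x_i+1$. The matrices joining consecutive blocks have bounded rank. The chain and the final $q$ neurons therefore fit once $\mathcal D_2$ is large enough. ∎

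Let $I_1,I_2,\dots$ be $O(N)$ disjoint bounded open intervals. Divide each into $N^{L-1}$ equal open intervals, called **fine intervals**.

*Lemma 2:* Let $w$ be a linear form, $Q=\{\ell>0\}$ a spherical cap with $\ell$ affine, and $\mathcal K$ a compact subset of the union of the fine intervals. Let $\Lambda_i(\tau,x)\in\mathbb R^m$, with $m$ bounded, be affine in $x$ and polynomial of degree less than $3L$ in $\tau$. There is a chain with input $(x,\sigma(\ell(x)))$ and outputs $\chi\in[0,1]$ and $G\in\mathbb R^m$ that has the following properties on the sphere.

(a) If $x\in Q$ and $w(x)\in\mathcal K$, then $\chi(x)>0$.

(b) If $\chi(x)>0$, then $x\in Q$, the value $w(x)$ lies in a fine interval of some $I_i$, and $G(x)=\Lambda_i(\tau,x)$, where $\tau$ is the left endpoint of that fine interval.

(c) Every partial sum of the functions $\chi_i=\chi\,\mathbf 1\{w\in I_i\}$ is the output of a chain of the same size.

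*Proof:* For $a<b$ and $K>0$ define

$$U_{a,b}(\xi,y)=\sigma(K(\xi-a)+y)-\sigma(K(\xi-a))-\sigma(K(\xi-b)+y)+\sigma(K(\xi-b)),$$

$$V_{a,b}(\xi,y)=\sigma(K(\xi-a))-\sigma(K(\xi-a)-y)-\sigma(K(\xi-b)+y)+\sigma(K(\xi-b)).$$

If $\xi$ is at distance at least $|y|/K$ from $a$ and $b$, then $U_{a,b}=y\mathbf 1_{(a,b)}(\xi)$. If $0\le y\le K(b-a)/2$, then $V_{a,b}=\min\{y,K\operatorname{dist}(\xi,\mathbb R\setminus(a,b))\}$.

Suppose $w(x)\in(a,b)\subset I_i$. The *state* of $x$ relative to $(a,b)$ consists of $\xi=(w(x)-a)/(b-a)$ and the coefficients of the polynomial $P(\eta)=\Lambda_i(a+(b-a)\eta,x)$. It has bounded dimension.

Relative to $I_i$, the state is an affine function of $x$. The first block computes it by summing gates $U$ over the intervals $I_i$, with $w(x)$ as first argument. If $j/N<\xi<(j+1)/N$, the state relative to the corresponding $N$th part of the current interval is

$$\big(N\xi-j,\ P((j+\cdot)/N)\big).$$

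This is affine in the old state, so each further block computes it with the $N$ gates $U_{j/N,(j+1)/N}$. After $L$ blocks set $G=P(0)$.

In parallel, start from $\chi=\sigma(\ell(x))$, scaled to be at most one. Each block replaces $\chi$ by $\sum V_{a+\epsilon,b-\epsilon}(\cdot,\chi)$, using the same intervals $(a,b)$ and the same first argument as its gates $U$. For small $\epsilon$, property (a) holds by compactness of $\mathcal K$.

The exact states are bounded on the sphere. So for large $K$, every gate acts exactly when its input state is exact and its first argument is at least $\epsilon$ from the endpoints. If the final $\chi$ is positive, then $\chi$ was positive after every block, and induction gives (b). For (c), omit the unwanted terms $V$ from the first block. ∎

### B. Osculating circles

In any orthonormal frame of $\mathbb R^3$ we use the Mercator coordinates

$$x(s,\varphi)=\frac{(\cos\varphi,\ \sin\varphi,\ \sinh s)}{\cosh s},$$

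and take $w=x_3=\tanh s$. The affine functions of $x$, multiplied by $\cosh s$, are exactly the linear combinations of $\cos\varphi$, $\sin\varphi$, $\cosh s$ and $\sinh s$.

*Lemma 3:* Let $I=(s_1,s_1+\lambda)$ with $1/N\le\lambda\le1$, and let $\delta>0$. Suppose $|\psi^{(k)}|\le B'$ on $\bar I$ for $1\le k\le3L+2$. There are a scalar $\Lambda$ as in Lemma 2 and a constant $C_0=C_0(B',\delta,L)$ with the following property. If $\tanh s$ lies in the fine interval of $\tanh I$ with left endpoint $\tau$, and

$$C_0\lambda^{3L}\le|\varphi-\psi(s)|\le\pi-2\delta-2\lambda\|\psi'\|_\infty-2\arctan\|\psi''\|_\infty,\tag{3}$$

then $\Lambda(\tau,x(s,\varphi))\operatorname{sgn}(\varphi-\psi(s))\ge1$.

*Proof:* Consider

$$\zeta(s)=\cosh^2(s_1)\,(\tanh s-\tanh s_1)=\frac{\tanh(s-s_1)}{1+\tanh s_1\tanh(s-s_1)}.$$

This is a smooth function of $(s-s_1,\tanh s_1)\in[0,1]\times[-1,1]$, with positive derivative in the first variable. Hence the derivatives of $\zeta$ and of its inverse are bounded uniformly in $s_1$. Writing $\tau=\tanh s_0$, we get

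$$|s-s_0|\le C\lambda N^{1-L}\le C\lambda^L.$$

Put $\psi_0=\psi(s_0)$ and $A=\psi''(s_0)/(1+\psi'(s_0)^2)$. The osculating circle at $s_0$ is the zero set of

$$g(s,\varphi)=\sin(\varphi-\psi_0)+A\big[\cos(\varphi-\psi_0)-\cosh(s-s_0)\big]-\psi'(s_0)\sinh(s-s_0).$$

Indeed, $s\mapsto g(s,\psi(s))$ and its first two derivatives vanish at $s_0$. Therefore

$$|g(s,\psi(s))|\le C|s-s_0|^3\le C\lambda^{3L}.\tag{4}$$

With $D=\varphi-\psi(s)$ we also have

$$g(s,\varphi)-g(s,\psi(s))=2\sqrt{1+A^2}\,\sin\frac D2\,\cos\Big(\frac D2+\psi(s)-\psi_0+\arctan A\Big).\tag{5}$$

By (3), the argument of the cosine has modulus at most $\pi/2-\delta$. So (5) has the sign of $D$ and modulus at least $(2/\pi)|D|\sin\delta$.

Expand $g$ in the functions $\cos\varphi$, $\sin\varphi$, $\cosh(s-s_1)$ and $\sinh(s-s_1)$. As functions of $\zeta(s_0)$, the coefficients have bounded derivatives up to order $3L$. Replace them by their Taylor polynomials of degree $3L-1$ at zero. The resulting function $\tilde g$ differs from $g$ by at most $C\lambda^{3L}$. It is polynomial in $\tau$, because $\zeta(s_0)$ is affine in $\tau$.

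For large $C_0$, (4) and (5) give $\tilde g\operatorname{sgn}D\ge\lambda^{3L}$. Take $\Lambda$ to be a sufficiently large constant multiple of $\tilde g/\cosh s$. ∎

### C. Proof of Theorem 1(i) for $d=3$

Assume $f\not\equiv0$, and set $t=C_*N^{-3L}$ with $C_*$ large. We construct boundedly many pairs $(\chi,H)$, with $\chi\ge0$ and $H$ as in Lemma 1, such that

$$H=\chi\operatorname{sgn}f\quad\text{on }\{|f|\ge t\},\tag{6}$$

and such that the sets $\{\chi>0\}$ cover $\{|f|\ge t\}$. The sum of the functions $H$ then proves the theorem.

By compactness, it suffices to cover the part of $\{|f|\ge t\}$ in a neighborhood of each point $z$, provided the neighborhood does not depend on $N$. If $f(z)\ne0$, take a cap $\{\ell>0\}$ around $z$ that contains no zero, and put $\chi=\sigma(\ell)$ and $H=\chi\operatorname{sgn}f(z)$. Now let $f(z)=0$, and make $z$ the pole $s=+\infty$.

*Step 1: Branches.* The function $f$ is real analytic in $(\varrho,\varphi)$, where $\varrho=e^{-s}$. After division by a power of $\varrho$, it has finitely many zeros on $\varrho=0$, modulo $2\pi$. By Puiseux's theorem [19], its zeros for large $s$ form finitely many disjoint graphs

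$$\varphi=\psi_j(s)=\Psi_j(e^{-s/q}),$$

with $q\in\mathbb N$ and $\Psi_j$ analytic at zero. Each $\psi_j$ has a limit as $s\to\infty$, and all its derivatives tend to zero.

Cover the sphere minus its poles by four hemispheres $Q=\{|\varphi-\alpha|<\pi/2\}$ whose boundary longitudes avoid these limits. Fix one of them. There are $\delta>0$ and $s_*\ge0$, common to all four, such that the branches $\psi_1<\dots<\psi_m$ meeting $Q\cap\{s>s_*\}$ satisfy

$$|\psi_j-\alpha|\le\pi/2-4\delta,\qquad|\psi_j^{(k)}|\le\delta/2\quad(1\le k\le3L+2)$$

for all $s\ge s_*$. Thus the upper bound in (3) holds throughout $Q\cap\{s>s_*\}$. The regions between consecutive branches are connected. So on this set, off the branches,

$$\operatorname{sgn}f=c_0+\sum_{j=1}^mc_j\mathbf 1\{\varphi>\psi_j(s)\}\tag{7}$$

for some real numbers $c_j$. Since $f$ is Lipschitz and vanishes at $z$ and on the branches,

$$|f(x)|\le C_1e^{-s},\qquad|f(x)|\le C_1e^{-s}|\varphi-\psi_j(s)|.\tag{8}$$

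*Step 2: A graded mesh.* Let $\omega\in[0,1)$. For $0\le k\le\lceil3L\log N\rceil$, divide $(s_*+\omega+k,\ s_*+\omega+k+1)$ into $\lceil Ne^{-k/(3L)}\rceil$ equal intervals. This gives $O(N)$ intervals in total. One that contains $s$ has length $\lambda\in[1/N,1]$ with $\lambda^{3L}\le e^sN^{-3L}$. By (8), the lower bound in (3) holds for every branch whenever $|f(x)|\ge t$ and $C_*\ge C_0C_1$.

Apply Lemma 3 to each interval and each branch. Then apply Lemma 2 to the images of the intervals under $\tanh$, and put

$$H=c_0\sigma(\chi)+\sum_{j=1}^mc_j\big[\sigma(G_j)-\sigma(G_j-\chi)\big].\tag{9}$$

If $\chi(x)=0$, then $H(x)=0$. If $\chi(x)>0$ and $|f(x)|\ge t$, then $G_j\operatorname{sgn}(\varphi-\psi_j(s))\ge1\ge\chi$. The $j$th bracket then equals $\chi\mathbf 1\{\varphi>\psi_j(s)\}$, and (7) yields (6).

*Step 3: Covering.* Each endpoint of a fine interval is strictly increasing in $\omega$. We can therefore choose two values of $\omega$ whose meshes share no endpoint. Their fine intervals together cover the compact set $\{\tanh s:s_*+1\le s\le3L\log N\}$. Choose the two sets $\mathcal K$ so that they also cover it.

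If $C_*\ge C_1$, then (8) shows that $|f(x)|\ge t$ forces $x\neq z$ and $s\le3L\log N$. Hence the eight resulting pairs cover $\{|f|\ge t\}$ in the neighborhood $\{s>s_*+1\}\cup\{z\}$. ∎

### D. Hölder boundaries

*Proposition 2:* For $d=3$, $r>1$ and $J\ge J_0$, we have $\sup_{f\in\mathcal F_r}T_N(f)\le CN^{-\min\{r,3L\}}$.

*Proof:* Since $T_N(f)\le1$, we may assume that $N$ is large. At a zero $z$, choose Mercator coordinates with $z=x(0,0)$ and with $\nabla f(z)$ in the direction of increasing $\varphi$. By the implicit function theorem, on a square $|s|,|\varphi|\le a$ we have

$$\operatorname{sgn}f=\operatorname{sgn}(\varphi-\psi(s)),\quad|f|\le C|\varphi-\psi(s)|,\quad|\psi(s)|\le|s|,\quad\|\psi\|_{C^r}\le C.$$

The constants depend only on $r$ and on the bounds for $\|f\|_{C^r}$ and $1/|\nabla f(z)|$.

On each interval $(i/N,(i+1)/N)\subset(-a,a)$, replace $\psi$ by its Taylor polynomial of degree $\lceil r\rceil-1$. The error is at most $CN^{-r}$, and all derivatives of the polynomial are bounded there by some $B'$. Put $4\delta=\pi-2\arctan B'$ and shrink $a$ so that $a\le\delta$. Let $Q$ be a cap of fixed radius around $z$ inside $\{|s|,|\varphi|<a/2\}$.

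On $Q$, the upper bound in (3) holds for large $N$. The lower bound holds where $|f|\ge t:=C_*N^{-\min\{r,3L\}}$. Lemmas 2 and 3 give $\chi$ and $G$ such that

$$G\operatorname{sgn}f\ge1\quad\text{wherever }\chi>0\text{ and }|f|\ge t.\tag{10}$$

Formula (9) with $m=1$, $c_0=-1$ and $c_1=2$ now gives (6). Together with a slightly shifted mesh, this covers $Q$.

Boundedly many such caps cover a neighborhood of fixed radius of the zero set. The rest of the sphere is covered by boundedly many caps without zeros. Sum the functions $H$ as before. ∎

## IV. Lower Bounds for Decision Boundaries

Regard $F\in\mathcal H_N$ as a function on $\mathbb R^d$. Its **cells** are the sets on which all pre-activations, and $F$ itself, have prescribed values of $\operatorname{sgn}$. The cells partition $\mathbb R^d$. Induction over the layers shows that each cell is convex and that $F$ is affine on it.

*Lemma 4:* Let $\Gamma$ be a continuous arc on which every affine function either vanishes identically or has at most $k$ zeros. For every $F\in\mathcal H_N$, at most $CN^L$ points cut $\Gamma$ into subarcs that each lie in one cell. The constant depends only on $k,d,S,J,L$.

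*Proof:* On a subarc where the signs in the earlier layers are constant, each pre-activation of the next layer is affine. A layer of width $m$ thus multiplies the number of subarcs by at most $km+1$. Only $L$ layers have width depending on $N$. ∎

*Proof of Theorem 1(ii):* We show that small pieces of two nearby level sets have intersecting convex hulls. They therefore cannot lie in two different cells.

*Step 1: Coordinates.* A regular spherical curve with identically zero torsion is planar. A connected totally umbilical hypersurface of $\mathbb S^{d-1}$, $d\ge4$, lies in a hyperplane. Since $f$ is curved, it has a regular zero $z$ at which the zero set has nonzero torsion if $d=3$, or two different principal curvatures $k_1,k_2$ if $d\ge4$.

Choose an orthonormal frame with $z=e_d$ and $\nabla f(z)$ along $e_{d-1}$. For $d\ge4$, let $e_1,e_2$ be the two principal directions. Let $X(u,v)$ be the local inverse of $x\mapsto((x_1,\dots,x_{d-2}),f(x))$, defined for $u\in[-2a,2a]^{d-2}$ and $|v|\le a$.

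Set $\mathcal I=\{1\}$ if $d=3$ and $\mathcal I=\{1,2\}$ otherwise. Let $E$ be the span of $e_{d-1}$, $e_d$ and the $e_i$ with $i\in\mathcal I$. The vectors

$$\partial_{u_i}^kX(u,0),\qquad i\in\mathcal I,\quad1\le k\le\kappa,\tag{11}$$

lie in $E$ and form a basis of $E$ at $u=0$. For $d=3$ this is the torsion condition. For $d\ge4$ the vectors at $u=0$ are $e_1$, $e_2$, $k_1e_{d-1}-e_d$ and $k_2e_{d-1}-e_d$. Shrinking $a$, they form a basis for all $u$.

*Step 2: Convex hulls.* For $u\in[-a,a]^{d-2}$ and small $h$, let

$$K_u=\{u+se_i:\ |s|\le h,\ i\in\mathcal I\}.$$

Every unit vector $e\in E$ has an inner product of modulus at least $c$ with one of the vectors (11). Taylor's formula and equivalence of norms on polynomials of degree $\kappa$ give

$$\max_{u'\in K_u}|\langle e,X(u',0)\rangle-b|\ge c_1h^\kappa,\qquad\forall b\in\mathbb R.\tag{12}$$

The sets $X(K_u,v)$ and $X(K_u,-v)$ lie in the same translate of $E$. If their convex hulls are disjoint, some hyperplane $\langle e,\cdot\rangle=b$ with a unit vector $e\in E$ separates them. The left side of (12) is then at most $C_2|v|$, where $C_2$ is a Lipschitz constant of $X$. So the hulls intersect whenever $|v|\le2t$, where $t=c_1h^\kappa/(3C_2)$.

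*Step 3: Counting.* Each coordinate arc $u_i\mapsto X(u,v)$ is a regular level curve of $f$ on a two-dimensional sphere. An affine function either vanishes on that whole sphere or has its zeros there within a circle. On this circle, $f-v$ is a trigonometric polynomial of degree at most $\deg f$. If it is nonzero, it has at most $2\deg f$ zeros. If it is zero, the intersection of the circle with the arc is open and closed in the arc. Thus Lemma 4 applies uniformly with $k=2\deg f$.

Take $h=c_2N^{-L}$ with $c_2$ small, and fix $v\in[t,2t]$. By Lemma 4 and Fubini's theorem, for at least half of the $u\in[-a,a]^{d-2}$, each of the two sets $X(K_u,\pm v)$ lies in a single cell. These two cells are convex, so they intersect by Step 2 and hence coincide.

For such $u$, the sign of $F$ is the same at $X(u,v)$ and $X(u,-v)$, where $f$ equals $v$ and $-v$. One of these points is misclassified. So at least a quarter of $[-a,a]^{d-2}\times\{t\le|v|\le2t\}$ is misclassified. Let $\mathcal B$ be the image of this set under $X$, whose Jacobian is bounded above and below. ∎

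## V. Learning Rates

Let $\mathcal R_{\mathbf z}$ be the empirical misclassification error, and put $\Delta_{\mathbf z}(F)=\mathcal R_{\mathbf z}(\operatorname{sgn}F)-\mathcal R_{\mathbf z}(f_c)$.

*Lemma 5:* For $p=1$ the minimum in (2) is attained, and every minimizer minimizes $\Delta_{\mathbf z}$ over $\mathcal H_N$.

*Proof:* Since $\Pi F=\frac12\int_{-1}^1\operatorname{sgn}(F-u)\,du$, the objective equals

$$\int_{-1}^1\mathcal R_{\mathbf z}(\operatorname{sgn}(F-u))\,du\ \ge\ 2\min_{F'\in\mathcal H_N}\mathcal R_{\mathbf z}(\operatorname{sgn}F').$$

Equality holds for $F=K(F'+\epsilon)$, with $F'$ optimal, $\epsilon>0$ small and $K$ large. For any minimizer $F$, almost every $F-u$ is therefore optimal. For small $u<0$, the functions $F-u$ and $F$ have the same signs on the sample. ∎

*Lemma 6:* Assume (1) and $N\le2M$, and put $\varepsilon=N\log^2M/M$. With probability at least $1-C/M$,

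$$|\Delta(F)-\Delta_{\mathbf z}(F)|\le C\sqrt{\varepsilon\,\Delta(F)^{\theta/(1+\theta)}}+C\varepsilon,\qquad\forall F\in\mathcal H_N.\tag{13}$$

*Proof:* Consider a class of classifiers that contains $f_c$ and has VC dimension $V$. By [17, Theorem 2.1], with probability at least $1-C/M$, the true and empirical excess errors of every member $\mathcal C$ differ by at most

$$\sqrt{\varepsilon'\rho_X\{\mathcal C\ne f_c\}}+\varepsilon',\qquad\varepsilon'=C\max\{2,V\}\log M/M.$$

Factoring each connection matrix through $2\mathcal D_2$ extra neurons places $\mathcal H_N$ in a ReLU architecture of bounded depth with $O(N)$ weights. At bounded depth, $W$ weights give VC dimension $O(W\log W)$ [18]. Adding $f_c$ raises the dimension by at most one, so $\varepsilon'\le C\varepsilon$.

Finally, (1) gives $\rho_X\{\operatorname{sgn}F\ne f_c\}\le(u/c_\theta)^\theta+\Delta(F)/u$ for all $u>0$. Optimizing over $u$ proves (13). ∎

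### A. Proof of Theorem 2

(i) By Theorem 1(i) and (1), some $F_0\in\mathcal H_N$ has $\Delta(F_0)\le CN^{-\beta(1+\theta)}$. For $N=N_\beta$, Young's inequality bounds the right side of (13) by $\Delta(F)/2+C\varepsilon^{(1+\theta)/(2+\theta)}$. Lemma 5 then gives, with probability at least $1-C/M$,

$$\Delta(\hat f_{\mathbf z,N})\le3\Delta(F_0)+C\varepsilon^{\frac{1+\theta}{2+\theta}}\le C(\log^2M/M)^{\gamma(\beta)}.$$

The bound in expectation follows because $\Delta\le1$ and $\gamma(\beta)<1$.

(ii) Fix $x_*$ with $|f(x_*)|>c_\theta$. If $0<t\le1$ and $\nu$ is a probability measure on $\{|f|\ge t\}$, then

$$\rho_X=t^\theta\nu+(1-t^\theta)\delta_{x_*}\tag{14}$$

satisfies (1). We use two choices of $\nu$.

First let $\nu$ be the normalized restriction of $\mu$ to the set $\mathcal B$ of Theorem 1(ii). Then

$$\Delta(F)\ge cN^{-\beta(1+\theta)},\qquad\forall F\in\mathcal H_N.\tag{15}$$

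Next let $m=\min\{N,M\}$ and $t=t_0(m/M)^{1/(2+\theta)}$. Here $t_0\le\min\{c_\theta,1/2\}$ is so small that $\{f=u\}$ is infinite for $0<u\le t_0$. Let $\nu$ be uniform on $m$ points of $\{f=t\}$. Each of them has $\rho_X$-mass $q=t^\theta/m$, and

$$Mqt^2=t_0^{2+\theta}\le1,\qquad Mq\ge t_0^\theta.$$

Some linear form separates these points and $x_*$. By piecewise linear interpolation in that form, $\mathcal H_N$ takes arbitrary values on them. Hence a minimizer in (2) exists, and every minimizer minimizes the loss at each point separately.

At a point with $n_+$ positive and $n_-$ negative labels, this loss is $n_+(1-v)_+^p+n_-(1+v)_+^p$. It is convex, with derivative $p(n_--n_+)$ at $v=0$. So each of the $m$ points is misclassified on its event $\mathcal A=\{n_->n_+\}$, with or without truncation.

Let $\mathbb P_0$ be the law of the sample when the label at this one point is made a fair coin. By symmetry, and since a tie among one or more fair labels has probability at most $1/2$,

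$$\mathbb P_0(\mathcal A)\ge\tfrac14(1-e^{-Mq})\ge c.$$

Moreover,

$$\mathbb E\Big(\frac{d\mathbb P_0}{d\mathbb P}\Big)^2=\Big(1+\frac{qt^2}{1-t^2}\Big)^M\le e^{4/3}.$$

The Cauchy–Schwarz inequality gives $\mathbb P(\mathcal A)\ge e^{-4/3}\mathbb P_0(\mathcal A)^2\ge c$. Summing over the $m$ points,

$$\mathbb E\,\Delta(\hat f_{\mathbf z,N})\ge ct^{1+\theta}\ge c\big(\min\{N,M\}/M\big)^{\frac{1+\theta}{2+\theta}}.\tag{16}$$

Use (15) when $N\le M^{1/(\beta(2+\theta)+1)}$, and (16) otherwise. ∎

### B. Proof of Theorem 3

Write $f=f_\rho$ and $\beta=\kappa L$. Regularity of the zeros gives $\mu\{|f|\le u\}\le Cu$, which is (1) with $\theta=1$.

Let $N_0=C_3M^{1/(3\beta+1)}$, where $C_3\ge1$ is chosen below. For $N\le2N_0$, Theorem 1(ii) gives $\Delta(F)\ge cN^{-2\beta}$ for every $F\in\mathcal H_N$, which suffices.

Now let $N$ be a power of two in $[N_0,M/\log^7M]$, and put $t=(N/M)^{1/3}$. Then

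$$N^{-\beta}\le t/C_3,\qquad t\le(\log M)^{-7/3}.\tag{17}$$

We show that the networks can fit label noise near the boundary, and that every function with so small an empirical error has a large true error. The constants in Steps 1 and 2 do not depend on $C_3$, once $C_3$ and $M$ are large.

*Step 1: Sets whose labels can be reversed.* Let $F_0$ be the function constructed for Theorem 1(i). By (17), it has the correct sign on $\{|f|\ge t/3\}$, and $\Delta(F_0)\le Ct^2/C_3^2$.

There are a chain output $G$ and functions $\chi_i\ge0$ with the following properties:

- The sets $\{\chi_i>0\}$ are disjoint, and every partial sum of the $\chi_i$ is a chain output.
- If $\chi_i>0$ and $G<0$, then $f\le2t$.
- For at least $cN$ indices, $\mu\{\chi_i>0,\ G<0,\ f\ge t/3\}\ge ct/N$.

For $d\ge4$, take $G=\Phi-t$, where $\Phi$ is the chain from the Appendix with $\|\Phi-f\|_\infty\le CN^{-\beta}$. Let $\chi_i$ be hat functions of the coordinate $u_1$ of Section IV, supported on the intervals $[i/N,(i+1)/N]$.

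For $d=3$, apply the local construction of Proposition 2, with $r=3L$, to $f-t$ at one of its zeros. Let $\mathcal K$ contain half of each fine interval, and use (10) and Lemma 2(c).

In both cases the third property comes from the strip $\{t/3\le f\le2t/3\}$, whose width is of order $t$.

Put $A_i=\{\chi_i>0,\ G<0,\ F_0\ge0\}$. These sets are disjoint and lie in $\{|f|\le2t\}$, so their total measure is at most $Ct$. We may thus retain $\asymp N$ of them with $\mu(A_i)\asymp t/N$. For any set $\mathcal T$ of retained indices, Lemma 1 gives

$$F_0-K\Big[\sigma(-G)-\sigma\Big(-G-\sum_{i\in\mathcal T}\chi_i\Big)\Big]\in\mathcal H_N.$$

For large $K$, its signs on the sample are those of $F_0$, reversed on $\bigcup_{i\in\mathcal T}A_i$.

*Step 2: The empirical gain.* Reversal on $A_i$ changes the number of errors by $Y_i=\sum_ky_k\mathbf 1_{A_i}(x^{(k)})$. Hence

$$M\min_{F\in\mathcal H_N}\Delta_{\mathbf z}(F)\le Z:=M\Delta_{\mathbf z}(F_0)-\sum_i\sigma(-Y_i).$$

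Since $M\mu(A_i)\asymp t^{-2}$, we have $|\mathbb EY_i|\le C/t$ and $\operatorname{Var}Y_i\asymp t^{-2}$. The Berry–Esseen theorem, whose error here is $O(t)$, gives $\mathbb P\{Y_i\le-1/t\}\ge c$. As $N/t=Mt^2$, we can fix $C_3$ so large that

$$\mathbb EZ\le CMt^2/C_3^2-cN/t\le-c_3Mt^2.$$

Replacing one observation changes $Z$ by at most 4. It changes $Z$ only if the old or the new input lies in $\{|f|\le2t\}$. The Efron–Stein inequality therefore gives $\operatorname{Var}Z\le CMt$. By Chebyshev's inequality,

$$\min_{F\in\mathcal H_N}\Delta_{\mathbf z}(F)\le-c_3t^2/2\tag{18}$$

with probability at least $1-C/(Mt^3)=1-C/N$.

*Step 3: The true error.* With probability at least $1-C/N_0-C\log M/M$, both (18) and the bound (13) for $\mathcal H_{2N}$ hold for all the powers of two considered. Let $\hat f$ be a minimizer for a width parameter in $[N,2N]$. The hypothesis spaces are nested, so Lemma 5 gives

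$$c_3t^2/2\le\Delta(\hat f)-\Delta_{\mathbf z}(\hat f)\le C(t^3\log^2M)^{1/2}\Delta(\hat f)^{1/4}+Ct^3\log^2M.$$

The last term is $o(t^2)$ by (17). Hence $\Delta(\hat f)\ge ct^2/\log^4M$. Since $t^2\ge M^{-2\beta/(3\beta+1)}$, the theorem follows. ∎

### C. Proof of Theorem 4

The upper bound follows from the proof of Theorem 2(i), with Proposition 2 in place of Theorem 1(i).

For the minimax bound, let $m=\lceil M^{1/(r(2+\theta)+1)}\rceil$ and $t=t_0m^{-r}$. Take equally spaced points $z_1,\dots,z_m$ on the equator. Let $\eta$ be smooth, supported in the unit ball of $\mathbb R^3$, with $\eta(0)=1$. Define

$$f_\omega(x)=\frac{x_3}2+t\sum_{i=1}^m\omega_i\,\eta(m(x-z_i)),\qquad\omega\in\{-1,1\}^m.$$

The bumps have disjoint supports, so $f_\omega\in\mathcal F_r$ for small $t_0$. Use the marginal (14), with $\nu$ uniform on the $z_i$ and $x_*=e_3$.

Sample laws that differ in one $\omega_i$ have Kullback–Leibler divergence at most $CMt^{2+\theta}/m\le C$. A wrong label at $z_i$ costs $t^{1+\theta}/m$. By Assouad's lemma [20, Theorem 2.12], every algorithm mislabels at least $cm$ of the points in expectation, for some $\omega$. Its expected excess error is then at least $ct^{1+\theta}\asymp M^{-\gamma(r)}$.

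It remains to prove the lower bound for (2) when $r>3L$. For small $\epsilon>0$, the polynomial $x_3/2+\epsilon x_1x_2$ belongs to $\mathcal F_r$. Near $e_1$, its zero set is

$$\big(b(u),\ u,\ -2\epsilon u\,b(u)\big),\qquad b(u)=\sqrt{\frac{1-u^2}{1+4\epsilon^2u^2}}.$$

Since $b$ is even and nonconstant near zero, the functions $1,b,u,ub$ are linearly independent there. So the polynomial is curved, and Theorem 2(ii) gives the lower bound $cM^{-\gamma(3L)}$.

The last assertion follows because $\gamma$ is strictly increasing and the exponent $\gamma(r)$ is attained with $\lceil r/3\rceil$ wide layers. ∎

## VI. Conclusion

At fixed depth, each wide layer contributes two orders to the approximation of a non-affine polynomial on a sphere. For the decision boundary of a curved polynomial it contributes three orders on $\mathbb S^2$ and two in higher dimensions. These orders determine the learning exponents of truncated hinge loss minimization. We have not determined the logarithmic factors, the effect of a prescribed bound on the weights, or whether the 2-norm loss of [1] attains the lower bound of Theorem 2(ii).

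## Appendix: Proof of Proposition 1

*Upper bound.* Let $\mathcal L_ng$ be the piecewise linear interpolant of $g$ at $0,1/n,\dots,1$. We claim that for every univariate polynomial $g$, some composition $\Phi_{g,L}$ of $L$ blocks satisfies

$$\Phi_{g,L}\big(y(1-u),yu\big)=y\,(\mathcal L_{N^L}g)(u),\qquad y\ge0,\quad0\le u\le1.\tag{19}$$

For $L=0$ use the linear map $(a,b)\mapsto g(0)a+g(1)b$.

For the inductive step, note that $\sigma(b-i(a+b)/N)=y\sigma(u-i/N)$ at the input $(a,b)$ in (19). One block can therefore output boundedly many linear combinations of $yB_0(u),\dots,yB_N(u)$, where $B_i$ is the nodal hat function at $i/N$.

On $[i/N,(i+1)/N]$ put $\xi=Nu-i$, so that $B_i=1-\xi$ and $B_{i+1}=\xi$. There we can write

$$g-\mathcal L_Ng=\sum_{k=2}^{\deg g}a_{ik}\,g_k(\xi),\qquad g_k(\xi)=\xi^k-\xi.$$

For $j\in\{0,1,2\}$, let the first block output $y\mathcal L_Ng$ and the pairs

$$P^\pm_{jk}=y\sum_{\substack{0\le i<N\\ i\equiv j\ (\mathrm{mod}\ 3)}}\sigma(\pm a_{ik})\,(B_i,B_{i+1}).$$

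On the $i$th interval, this pair equals $y\sigma(\pm a_{ik})(1-\xi,\xi)$ if $i\equiv j$. Otherwise one of its entries vanishes, and $\Phi_{g_k,L-1}$ maps it to zero because $g_k(0)=g_k(1)=0$. Hence

$$\Phi_{g,L}=y\mathcal L_Ng+\sum_{j,k}\big[\Phi_{g_k,L-1}(P^+_{jk})-\Phi_{g_k,L-1}(P^-_{jk})\big]$$

satisfies (19).

Powers of linear forms span the polynomials. So every spherical polynomial $f$ is a finite sum of univariate polynomials in variables $(1+\langle z_j,x\rangle)/2$ with $|z_j|=1$. By (19), some chain $\Phi$ satisfies $\|f-\Phi\|_\infty\le CN^{-2L}$. Lemma 1 gives $\Phi=\sigma(\Phi)-\sigma(-\Phi)\in\mathcal H_N$.

*Lower bound.* Suppose the spherical Hessian of $f$ equals a function $\lambda$ times the metric. The Ricci identity on a sphere of dimension at least two gives $d\lambda=-df$. Then $f$, minus a constant, satisfies the Laplace–Beltrami eigenvalue equation with eigenvalue $-(d-1)$. So $f$ is affine, contrary to assumption.

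We may therefore choose a frame in which, at the point $e_d$, the vectors $e_1,e_2$ are eigenvectors of the Hessian with different eigenvalues. Use the chart $X(u)=(u,q(u))$, where $q(u)=\sqrt{1-|u|^2}$. Let $\delta_i^2$ be the central second difference with step $h$ in the variable $u_i$, and define

$$D_hg=(\delta_2^2q)\,\delta_1^2g-(\delta_1^2q)\,\delta_2^2g.$$

This operator annihilates $\ell\circ X$ for every affine $\ell$. For $g=f\circ X$, the function $h^{-4}D_hg$ converges uniformly near zero to $q_{22}g_{11}-q_{11}g_{22}$. At $u=0$ this limit equals $g_{22}-g_{11}\ne0$. Thus $|D_hg|\ge ch^4$ on a small cube, for small $h$.

The coordinate curves of $X$ are circular arcs. Take $h=cN^{-L}$ and apply Lemma 4 with $k=2$. For at least half of the cube, the five points used by $D_h$ lie in a single cell of $F$. At such $u$,

$$ch^4\le|D_h((f-F)\circ X)(u)|\le Ch^2\sum_{u'}|(f-F)(X(u'))|,$$

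where the sum runs over the five points. Integration gives $\|f-F\|_{L_p(\mu)}\ge\|f-F\|_{L_1(\mu)}\ge ch^2\ge cN^{-2L}$. ∎

## References

[1] H. Feng, S. Huang, and D. X. Zhou, "Generalization analysis of CNNs for classification on spheres," *IEEE Trans. Neural Netw. Learn. Syst.*, vol. 34, 2023.

[2] D. X. Zhou, "Universality of deep convolutional neural networks," *Appl. Comput. Harmon. Anal.*, vol. 48, pp. 787–794, 2020.

[3] A. B. Tsybakov, "Optimal aggregation of classifiers in statistical learning," *Ann. Statist.*, vol. 32, pp. 135–166, 2004.

[4] D. Yarotsky, "Error bounds for approximations with deep ReLU networks," *Neural Networks*, vol. 94, pp. 103–114, 2017.

[5] I. Safran and O. Shamir, "Depth-width tradeoffs in approximating natural functions with neural networks," in *Proc. ICML*, 2017.

[6] P. Petersen and F. Voigtlaender, "Optimal approximation of piecewise smooth functions using deep ReLU neural networks," *Neural Networks*, vol. 108, pp. 296–330, 2018.

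[7] M. Telgarsky, "Benefits of depth in neural networks," in *Proc. COLT*, 2016.

[8] T. Mao and J. Xu, "Configuration-dependent lower bounds for approximation by shallow ReLU$^k$ networks on the sphere," arXiv:2510.04060.

[9] S. An, M. Bennamoun, and F. Boussaid, "On the compressive power of deep rectifier networks for high resolution representation of class boundaries," arXiv:1708.07244.

[10] D. S. Meek and D. J. Walton, "Approximating smooth planar curves by arc splines," *J. Comput. Appl. Math.*, vol. 59, pp. 221–231, 1995.

[11] J. Lu, Z. Shen, H. Yang, and S. Zhang, "Deep network approximation for smooth functions," *SIAM J. Math. Anal.*, vol. 53, pp. 5465–5506, 2021.

[12] Y. Kim, I. Ohn, and D. Kim, "Fast convergence rates of deep neural networks for classification," *Neural Networks*, vol. 138, pp. 179–197, 2021.

[13] G. Shen, Y. Jiao, Y. Lin, and J. Huang, "Approximation with CNNs in Sobolev space: with applications to classification," in *Proc. NeurIPS*, 2022.

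[14] Y. Yang, H. Feng, and D. X. Zhou, "On the rates of convergence for learning with convolutional neural networks," arXiv:2403.16459.

[15] Y. Liu, Z. Wang, L. Wu, and S. Zhang, "Smoothness adaptivity in constant-depth neural networks: Optimal rates via smooth activations," arXiv:2602.19691.

[16] J. Y. Audibert and A. B. Tsybakov, "Fast learning rates for plug-in classifiers," *Ann. Statist.*, vol. 35, pp. 608–633, 2007.

[17] P. Binev, A. Cohen, W. Dahmen, and R. DeVore, "Classification algorithms using adaptive partitioning," *Ann. Statist.*, vol. 42, pp. 2141–2163, 2014.

[18] P. L. Bartlett, N. Harvey, C. Liaw, and A. Mehrabian, "Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks," *J. Mach. Learn. Res.*, vol. 20, no. 63, 2019.

[19] S. G. Krantz and H. R. Parks, *A Primer of Real Analytic Functions*, 2nd ed. Birkhäuser, 2002.

[20] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.
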